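\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}^d}
\newcommand{\Wis}{\mathrm{Wis}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Provable Optimality of Variance Reduction for Sums of Nonconvex Quadratics and PCA via Zero-Sum Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Accelerated variance reduction minimizes a strongly convex average of $n$ smooth functions with $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ component gradients, provided that every component is convex. If only the average is convex, as in principal component analysis (PCA) by shift-and-invert, the best known bound has $n^{3/4}\sqrt\kappa$ in place of $\sqrt{n\kappa}$. Existing lower bounds of this order weaken the smoothness assumption and restrict the algorithm. We prove that $n^{3/4}\sqrt\kappa\log(1/\epsilon)$ is optimal up to a constant factor for individually smooth components and arbitrary randomized algorithms, even when all components are quadratic. More generally, for sums of quadratics in dimension $d\ge\log n$ we determine the query complexity as a function of $n$, $d$, $\kappa$ and $\epsilon$. The upper and lower bounds agree up to constants, except that they may differ by $\log d$ when the complexity is within that factor of $nd$. We also show that finding the leading eigenvector of an average of $n$ covariance matrices with eigengap $\gamma$ takes $\min\{\gamma^{-2},n^{3/4}\gamma^{-1/2},nd\}$ matrix-vector products, up to logarithmic factors. The proofs hide one matrix under Gaussian masks that sum to zero. A pass over the masked components can be simulated by a constant number of rounds of access to the hidden matrix, given a single noisy copy of it. A suitably tilted Wishart matrix remains hard when that copy is revealed.
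\end{abstract}

\section{Introduction}\label{sec:intro}
Many learning problems amount to minimizing an average $F=\frac1n\sum_{i=1}^nf_i$, where $f_i$ is the loss on one part of the data or at one client. The usual measure of cost is the number of component gradients evaluated. Suppose that every $f_i$ is $L$-smooth and that $F$ is $\mu$-strongly convex, and let $\kappa=L/\mu$. Variance reduction \cite{svrg} exploits the sum by correcting an occasional full gradient with many cheap gradient differences.

Such problems come in two kinds. In the first, every component is convex. Here $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ queries suffice \cite{katyusha}, and this is essentially optimal for randomized algorithms \cite{ws}. In the second, known as sum-of-nonconvex optimization, only the average is convex. The main example is PCA. The shift-and-invert method solves linear systems in $\lambda I-\frac1n\sum_iC_i$, a positive definite matrix whose terms $\lambda I-C_i$ are in general indefinite \cite{garber}. For this kind of problem the best known bound is
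\begin{equation}\label{eq:known}
O\big((n+n^{3/4}\sqrt\kappa)\log(1/\epsilon)\big).
\end{equation}
It was obtained up to logarithmic factors in \cite{garber,sdca}, and in this form in \cite{kx}. Shalev-Shwartz \cite{sdca} asked whether the gap between the two kinds is inherent.

The lower bounds of \cite{zg,hxz} give a partial answer. They have the order $n^{3/4}\sqrt\kappa$ when the components are required to be smooth only in mean square. Their hard components are individually about $\sqrt n$ times less smooth, so under the original assumption these bounds fall back to $\sqrt{n\kappa}$. They also confine the iterates to the span of earlier answers. The standard way of removing that restriction makes the objective nonquadratic \cite{ws}, and then nothing follows for linear systems or PCA. Quadratics need different methods even for $n=1$ \cite{ser,bhsw}.

\subsection{Paper contribution}
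We answer the question under individual smoothness, for all randomized algorithms and with quadratic components. Our results are as follows.
\begin{itemize}
\item \emph{Complexity of sums of nonconvex quadratics}: Define
\begin{equation}\label{eq:T}
\theta=\frac{\sqrt n}{\kappa},\qquad T=1+\frac{\log(1/\epsilon)}{\log(1+\sqrt\theta)}.
\end{equation}
The number of queries needed in dimension $d\ge\log n$ lies between $\Omega(n\min\{d/\log d,T\})$ and $O(n\min\{d,T\})$ (Theorem~\ref{thm:quad}). In particular, \eqref{eq:known} is optimal up to a constant whenever $\kappa\ge\sqrt n$ and the dimension is at least of order $T\log T+\log n$.
\item \emph{Complexity of finite-sum PCA}: Up to logarithmic factors, one of three known methods is always optimal: Oja's algorithm, accelerated shift-and-invert, or reading all the matrices (Theorem~\ref{thm:pca}).
\item \emph{A reduction from $n$ matrices to one}: For any symmetric matrix $W$, $N$ adaptive queries to masked copies of $W$ can be simulated from one noisy copy and $3N/n$ rounds of products with $W$ (Theorem~\ref{thm:sim}). The reduction does not depend on the task being solved.
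\end{itemize}

\subsection{Outline and notation}
Section~\ref{sec:prelim} defines the problems and collects facts on random matrices. Section~\ref{sec:mask} gives the reduction, and Section~\ref{sec:hard} constructs the hard distribution. Sections~\ref{sec:quad} and~\ref{sec:pca} apply it to minimization and to PCA, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean and operator norms. The space $\Sym$ of symmetric $d\times d$ matrices carries the Frobenius inner product, with norm $\|\cdot\|_F$. A standard Gaussian on a Euclidean space has mean zero and identity covariance. The smallest nonzero eigenvalue of $W\succeq0$ is $\lambda_+(W)$. The law of $XX^\top$, for a $d\times\nu$ matrix $X$ with independent $\mathcal N(0,1)$ entries, is $\Wis(d,\nu)$. Logarithms are natural, and $c,C$ are positive absolute constants that may change between occurrences. Throughout, $n,d\ge2$.

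\section{Preliminaries}\label{sec:prelim}

\subsection{Sums of nonconvex functions}
Each $f_i:\R^d\to\R$ has an $L$-Lipschitz gradient, and $F$ is $\mu$-strongly convex with minimizer $x^*$. A query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. An algorithm knows $L$ and $\mu$, may be adaptive and randomized, and has unlimited memory and computation. On every instance it must output, with probability at least $2/3$, a point $\hat x$ with
\begin{equation}\label{eq:goal}
F(\hat x)-F(x^*)\le\epsilon\,\big(F(0)-F(x^*)\big).
\end{equation}
Let $Q(n,d,\kappa,\epsilon)$ be the least worst-case number of queries with which this can be done when every $f_i$ is quadratic.

\subsection{Finite-sum PCA}
The input consists of matrices $0\preceq C_i\preceq I$ in $\Sym$. The two largest eigenvalues of their average differ by at least $\gamma$, and $u$ denotes its unit leading eigenvector. A query $(i,x)$ returns $C_ix$. Let $Q_{\rm PCA}(n,d,\gamma)$ be the least worst-case number of queries needed to output, with probability at least $2/3$, a unit vector $\hat x$ with $\ip{\hat x}{u}^2\ge1/2$.

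\subsection{Access to a single matrix}
We compare these models with algorithms that access one matrix $W$ in \emph{rounds}. In a round, the algorithm chooses several vectors and receives all their products with $W$. We count both the rounds and the total number of vectors.

\subsection{Random matrices}
We use four known facts.
\begin{itemize}
\item[(F1)] A standard Gaussian $G$ on $\Sym$ satisfies $\Pr(\|G\|>\sqrt{2d}+t)\le2e^{-t^2/2}$ \cite{ds}.

\item[(F2)] Let $X$ be a $p\times q$ Gaussian matrix with $p\ge q$. Its singular values lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ \cite{ds}. The smallest is at most $t(\sqrt p-\sqrt{q-1})$ with probability at most $(Ct)^{p-q+1}+e^{-cp}$ \cite{rv}. Hence there are a constant $c_0>0$ and an integer $d_0\ge100$ with the following property. If $d\ge d_0$, $\nu\ge d-1$ and $r=|\nu-d|\ge1$, then with probability at least $0.99$ a matrix $W_0\sim\Wis(d,\nu)$ satisfies
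\begin{equation}\label{eq:wis}
\|W_0-\nu I\|\le40\sqrt{\nu d},\qquad\lambda_+(W_0)\ge2c_0r^2/\nu .
\end{equation}

\item[(F3)] Let $S\sim\Wis(p+q,\nu)$ with $q\le\nu$, and let $S_{11}$ be its leading $q\times q$ block. Then the matrices
\[
S_{11},\qquad\Gamma=S_{21}S_{11}^{-1/2},\qquad S_{22}-S_{21}S_{11}^{-1}S_{12}
\]
are independent. The first has law $\Wis(q,\nu)$, the second has independent $\mathcal N(0,1)$ entries, and the third has law $\Wis(p,\nu-q)$. This is seen by projecting the last $p$ rows of the Gaussian factor onto the span of the first $q$ rows and onto its complement. Also, if $S\sim\Wis(q,\nu)$ with $\nu\ge q$ and $b\ne0$ is fixed, then $\|b\|^2/(b^\top S^{-1}b)\sim\chi^2_{\nu-q+1}$ \cite[Sec.~3.2]{muirhead}.

\item[(F4)] If $R_1,\dots,R_m$ are independent $q\times q$ matrices with $0\preceq R_a\preceq I$ and $\E R_a\succeq I/4$, then $\sum_aR_a\succeq(m/8)I$ with probability at least $1-qe^{-m/32}$ \cite{tropp}.
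\end{itemize}

\section{Finite sums with zero-sum masks}\label{sec:mask}

\subsection{The masked instance}
Fix $W\in\Sym$ and $\tau>0$. Let $G_1,\dots,G_n$ be independent standard Gaussians on $\Sym$, with average $\bar G$, and put
\begin{equation}\label{eq:mask}
B_i=W+s\,(G_i-\bar G),\qquad s=4\tau\sqrt n .
\end{equation}
The average of the $B_i$ is exactly $W$. Masks that cancel in the sum are a standard tool in secure aggregation \cite{secagg} and in private decentralized optimization \cite{yu}. There they hide the summands completely, by being uniform on a finite group or by having variance that tends to infinity. Here the size of the masks determines the smoothness of the components. We must therefore keep it small and account for what leaks.

\subsection{Changes that the masks can absorb}
Consider a list of queries $(i,x)$. We call a subspace $\mathcal H\subseteq\Sym$ \emph{hidden} from this list if for every $H\in\mathcal H$ there are $D_1,\dots,D_n\in\Sym$ with
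\begin{equation}\label{eq:hidden}
\frac1n\sum_iD_i=H,\qquad D_ix=0\ \text{ for every listed }(i,x),\qquad\sum_i\|D_i\|_F^2\le14n\|H\|_F^2 .
\end{equation}
Adding $D_i$ to each $B_i$ then moves the average by $H$, changes no answer, and moves the masks by a controlled amount.

For a subspace $V\subseteq\R^d$ let $\mathcal H(V)=\{H\in\Sym:Hx=0\text{ for all }x\in V\}$. The products of $W$ with a spanning set of $V$ determine the projection of $W$ onto $\mathcal H(V)^\perp$. The queries to all components together may span $\R^d$ almost immediately. The next result shows that it is enough to let $V$ contain the past queries to a few random components.

\begin{proposition}\label{prop:hidden}
Fix a list of old queries and a list of at most $n/2$ new queries. Let $j_1,\dots,j_m$ be independent and uniform in $\{1,\dots,n\}$, and let $V$ be the span of the vectors in the old queries to these components. With probability at least $1-d^2e^{-m/32}$, the space $\mathcal H(V)$ is hidden from the old and new queries together.
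\end{proposition}
\begin{proof}
See Appendix~\ref{app:hidden}.
\end{proof}

\subsection{Reduction to a single matrix}
The answers carry limited information about the part of $W$ in a hidden subspace. One noisy copy of $W$ can supply that information for the entire run.

\begin{theorem}[Simulation]\label{thm:sim}
There is an absolute constant $C_0$ with the following property. Let an algorithm make at most $N\le nd$ queries $(i,x)\mapsto B_ix$ to the matrices \eqref{eq:mask}. Then there is a simulator that receives
\[
Y=W+\tau G_0,\qquad G_0\text{ a standard Gaussian on }\Sym,
\]
and accesses $W$ in at most $3N/n$ rounds, with at most $C_0(N/n)\log d$ vectors in total. For every $W$, the outputs of the simulator and of the algorithm are within total variation distance $0.02$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sim}.
\end{proof}

\begin{remark}
The factor $\log d$ affects only the number of vectors. The progress of a linear solver on our instances is governed by the number of rounds, which is why no logarithm is lost in the dependence on $n$, $\kappa$ and $\epsilon$.
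\end{remark}

\section{A hard distribution}\label{sec:hard}
Lower bounds for a single matrix do not apply directly to the simulator, because $Y$ has a constant signal-to-noise ratio in every entry and might serve as a preconditioner. We choose the law of $W$ so that its posterior given $Y$ is explicit. Let $d,\nu,r$ be as in (F2), and set
\[
\tau=40\sqrt\nu,\qquad\mu_0=c_0r^2/\nu,\qquad\beta=\nu+881\sqrt{n\nu\max\{d,\log n\}} .
\]
Let $\Omega=\{W\succeq0:\|W-\nu I\|\le81\sqrt{\nu d},\ \lambda_+(W)\ge\mu_0\}$. Draw $W$ from the law whose density with respect to $\Wis(d,\nu)$ is proportional to
\begin{equation}\label{eq:prior}
\exp\!\Big(\frac{\|W-\nu I\|_F^2}{2\tau^2}\Big)\,\mathbf 1_\Omega(W),
\end{equation}
and then form $B_1,\dots,B_n$ by \eqref{eq:mask}. The exponent in \eqref{eq:prior} cancels the quadratic term in the log-likelihood of $Y$. This is the Hubbard--Stratonovich device, used for example in \cite{bb}. A linear tilt remains, and its only effect on a Wishart law is a change of coordinates.

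\begin{proposition}\label{prop:hard}
This distribution has the following properties.
\begin{itemize}
\item[i)] The average $W$ is positive semidefinite, has rank $\min\{d,\nu\}$, and satisfies $\lambda_+(W)\ge\mu_0$.
\item[ii)] With probability at least $0.99$, $\|B_i\|\le\beta$ for all $i$.
\item[iii)] Let $\hat x$ be the output of an algorithm making at most $N\le nd$ queries. Then $(W,\hat x)$ is within total variation distance $0.04$ of a pair $(\Sigma^{1/2}W_0\Sigma^{1/2},\tilde x)$. Here $\Sigma$ is random with $\frac23I\preceq\Sigma\preceq2I$, and $W_0\sim\Wis(d,\nu)$ is independent of $\Sigma$. The vector $\tilde x$ is the output of a randomized algorithm that knows $\Sigma$ and accesses $W_0$ in at most $3N/n$ rounds, with at most $C_0(N/n)\log d$ vectors.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

\section{Sums of nonconvex quadratics}\label{sec:quad}

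\subsection{Progress in one round}
Adaptive products with a Wishart matrix leave a Wishart Schur complement. Braverman et al.\ \cite{bhsw} used this to prove lower bounds for a single matrix. We combine it with a negative moment of the residual, which gives a convergence rate per round regardless of the number of vectors in the round.

\begin{lemma}\label{lem:linear}
Let $W_0\sim\Wis(d,d+r)$ with $d\ge12$ and $r\ge4$. Fix $b\ne0$ and let $x^*=W_0^{-1}b$. Suppose that an algorithm outputs $\hat x$ after at most $k-1$ rounds and at most $d/2-1$ vectors. Then $\mathcal E(x)=(x-x^*)^\top W_0(x-x^*)$ satisfies
\begin{equation}\label{eq:moments}
\E\,\mathcal E(0)=\frac{\|b\|^2}{r-1},\qquad
\E\frac1{\mathcal E(\hat x)}\le\frac{r+1}{\|b\|^2}\Big(1+\frac{8r}d\Big)^k .
\end{equation}
Consequently, $\Pr\big(\mathcal E(\hat x)\le\epsilon\,\mathcal E(0)\big)\le\big(2\epsilon(1+8r/d)^k\big)^{1/2}$.
\end{lemma}
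\begin{proof}
See Appendix~\ref{app:wishart}.
\end{proof}

\subsection{Query complexity}
Take $\nu=d+r$, and suppose for the moment that $\varrho=r/d\le1$. The matrix $W$ has condition number $O(\varrho^{-2})$, and the masks are larger than $W$ by a factor of order $\sqrt n$. Thus $\kappa$ is of order $\sqrt n/\varrho^2$. Lemma~\ref{lem:linear} forces about $\varrho^{-1}\log(1/\epsilon)$ rounds, each of which corresponds to $\Omega(n)$ queries. This gives $n^{3/4}\sqrt\kappa\log(1/\epsilon)$. Allowing $\varrho>1$ covers well-conditioned problems too, and yields our main result.

\begin{theorem}[Sums of nonconvex quadratics]\label{thm:quad}
There are absolute constants $c,C,\kappa_0$ such that for all $d\ge\log n$, $\kappa\ge\kappa_0$ and $0<\epsilon\le1/256$,
\[
c\,n\min\Big\{\frac d{\log d},\,T\Big\}\ \le\ Q(n,d,\kappa,\epsilon)\ \le\ C\,n\min\{d,\,T\},
\]
where $T$ is defined in \eqref{eq:T}. The upper bound $CnT$ also holds for nonquadratic components.
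\end{theorem}
\begin{proof}
See Appendix~\ref{app:quad}.
\end{proof}

\begin{corollary}\label{cor:free}
Let the components be individually $L$-smooth, and let the dimension be unrestricted.
\begin{itemize}
\item[i)] For $\kappa\ge\kappa_0$ and $\epsilon\le1/256$, the randomized query complexity of \eqref{eq:goal} is $\Theta(nT)$. If also $\kappa\ge\sqrt n$, this is $\Theta(n^{3/4}\sqrt\kappa\log(1/\epsilon))$.
\item[ii)] Suppose only that $F$ is convex and has a minimizer of norm at most $R$. For $\delta\le LR^2/4$, achieving $F(\hat x)-\min F\le\delta$ with probability $2/3$ requires $\Omega(n+n^{3/4}\sqrt{LR^2/\delta})$ queries.
\end{itemize}
Both lower bounds hold for quadratic components.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:free}.
\end{proof}

\begin{remark}
The two bounds in Theorem~\ref{thm:quad} agree up to a constant when $T\le d/\log d$. For larger $T$ they differ by at most a factor of order $\log d$, which we have not removed. In that range no algorithm saves more than this factor over learning every component.
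\end{remark}

\section{Principal component analysis}\label{sec:pca}

\subsection{Query complexity}
For PCA we take $\nu=d-1$. The kernel of $W$ is then a line, and it is the leading eigenspace of the average of the matrices $C_i=\frac12(I-B_i/\beta)$. The argument of \cite{bhsw} shows that this line is hard to locate.

\begin{lemma}\label{lem:kernel}
Let $u_0$ be a unit null vector of $W_0\sim\Wis(d,d-1)$. If an algorithm outputs a unit vector $\hat x$ after at most $q-1$ adaptive products with $W_0$, where $q\le d/2$, then $\E\ip{\hat x}{u_0}^2\le2q/d$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:wishart}.
\end{proof}

\begin{theorem}[Finite-sum PCA]\label{thm:pca}
There are absolute constants $c,\gamma_0>0$ such that for all $d\ge d_0$ and $0<\gamma\le\gamma_0$,
\[
Q_{\rm PCA}(n,d,\gamma)\ \ge\ \frac{c}{\log^2(1/\gamma)}\,\min\Big\{\frac1{\gamma^2},\ \frac{n^{3/4}}{\sqrt\gamma},\ nd\Big\}.
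\]
The same bound holds for finding a unit vector whose Rayleigh quotient is within $\gamma/2$ of the largest eigenvalue of the average.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:pca}.
\end{proof}

Known algorithms attain this bound up to factors polylogarithmic in $nd/\gamma$, which we hide in $\tilde O$. Oja's algorithm, run on uniformly sampled components, uses $\tilde O(\gamma^{-2})$ products \cite{oja}. Shift-and-invert reduces the problem to polylogarithmically many sums of quadratics with $\kappa=O(1/\gamma)$ \cite{garber}, so by \eqref{eq:known} it uses $\tilde O(n+n^{3/4}\gamma^{-1/2})$ products. The term $n$ matters only when $\gamma>n^{-1/2}$, where Oja's bound is the smaller one. Finally, $nd$ products reveal all the matrices.

\begin{remark}
Our components have high rank, as the covariance matrices of clients or of blocks of data typically do. Some assumption of this kind is unavoidable, since a component of rank one is revealed by a single generic query. The lower bounds count gradients and matrix-vector products. They do not cover proximal queries or arbitrary messages computed from a component.
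\end{remark}

\subsection{Related work}
The closest results are those of Zhou and Gu \cite{zg} and of Han, Xie and Zhang \cite{hxz}. Ours differ from them, and from the other work cited above, in three respects.
\begin{enumerate}
\item \textbf{Smoothness:} The bounds of order $n^{3/4}\sqrt\kappa$ in \cite{zg,hxz} assume only $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$. We bound every component. Recent lower bounds under individual smoothness address stationary points of sums whose average is nonconvex, which is a different problem; see \cite{wu} and the references there.
\item \textbf{Algorithms and instances:} The bounds of \cite{zg,hxz} assume a span condition. The randomized bounds of \cite{ws} need no such condition and allow proximal queries, but they use nonquadratic functions and have order $\sqrt{n\kappa}$. Unrestricted lower bounds for one matrix appear in \cite{ser,bhsw,chewi,dem}. Theorem~\ref{thm:sim} and the law \eqref{eq:prior} are what allow a bound for one matrix to be multiplied by $n$ at a cost of only $\sqrt n$ in smoothness.
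\item \textbf{Range of parameters:} Theorem~\ref{thm:quad} treats low and high dimension, and small and large $\kappa$, with one family of instances. The logarithmic saving for small $\kappa$ in \eqref{eq:T} is the analogue of the one that Hannah et al.\ \cite{hannah} found for convex components.
\end{enumerate}

\section{Conclusions}\label{sec:conc}
We showed that the extra factor $n^{1/4}$ paid by accelerated variance reduction on nonconvex components is necessary, even for individually smooth quadratics and unrestricted randomized algorithms. The same construction determines the query complexity of finite-sum PCA up to logarithms. Both results follow from a simulation of masked components by a few rounds of access to their average. It remains open to remove the factor $\log d$ near the threshold $nd$, to find the exact logarithmic factors for PCA, and to extend the bounds to proximal oracles.

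\appendices

\section{Proof of Proposition~\ref{prop:hidden}}\label{app:hidden}
Let $V_i$ be the span of the vectors in the old queries to component $i$. Let $P_i$ and $P$ be the orthogonal projections of $\Sym$ onto $\mathcal H(V_i)$ and $\mathcal H(V)$. Since $\mathcal H(V)=\bigcap_a\mathcal H(V_{j_a})$, we have $P\preceq P_{j_a}$ for every $a$. Let $\mathcal U$ be the set of components that receive no new query, so that $|\mathcal U|\ge n/2$, and put
\[
M=\frac1{|\mathcal U|}\sum_{i\in\mathcal U}P_i .
\]

We first show that $P\preceq7M$ with the stated probability. If $M=0$, this holds as soon as some $j_a$ lies in $\mathcal U$, which fails with probability at most $2^{-m}$. Otherwise we work on $\ran M$, which contains $\ran P_i$ for all $i\in\mathcal U$, and take inverses there. For $i\in\mathcal U$ define
\[
A_i=M^{-1/2}P_iM^{-1/2},\qquad R_i=(I+A_i)^{-1},
\]
and set $R_i=0$ for $i\notin\mathcal U$. The $A_i$ average to $I$ over $\mathcal U$, and $1/(1+t)\ge(3-t)/4$ for $t\ge0$. So the $R_i$ average to at least $I/2$ over $\mathcal U$, and $\E R_{j_a}\succeq I/4$. By (F4),
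\[
\frac1m\sum_aR_{j_a}\succeq\frac18I
\]
with probability at least $1-d^2e^{-m/32}$.

On this event some $j_a$ lies in $\mathcal U$, so $\ran P\subseteq\ran M$. The operator $A=M^{-1/2}PM^{-1/2}$ satisfies $A\preceq A_{j_a}$ whenever $j_a\in\mathcal U$. Inversion reverses the order, so $R_{j_a}\preceq(I+A)^{-1}$ for every $a$. Hence $(I+A)^{-1}\succeq I/8$, which gives $A\preceq7I$ and $P\preceq7M$.

Now let $H\in\mathcal H(V)$ be nonzero. Then $H\in\ran M$, and $\ip H{M^{-1}H}\le7\|H\|_F^2$ because $\|M^{-1/2}P\|^2=\|A\|\le7$. Set
\[
D_i=\frac n{|\mathcal U|}\,P_iM^{-1}H\quad(i\in\mathcal U),\qquad D_i=0\quad(i\notin\mathcal U).
\]
These matrices average to $H$. For $i\in\mathcal U$ we have $D_i\in\mathcal H(V_i)$ and there are no new queries to $i$. Thus $D_ix=0$ for every old or new query $(i,x)$. Finally,
\[
\sum_i\|D_i\|_F^2=\frac{n^2}{|\mathcal U|}\ip H{M^{-1}H}\le14n\|H\|_F^2 .
\]

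\section{Proof of Theorem~\ref{thm:sim}}\label{app:sim}
The matrix $W$ is fixed throughout. We may also fix the random bits of the algorithm.

\subsection{Exact products and stopping}
Divide the queries into consecutive epochs of length $\lfloor n/2\rfloor\ge n/3$. There are at most $3N/n+1\le4d$ epochs. The simulator draws $m=\lceil32\log(400d^3)\rceil$ independent uniform indices $j_1,\dots,j_m$ and does not show them to the algorithm. At the start of each epoch after the first, it uses one round to multiply $W$ by all vectors sent to these components in the preceding epoch. Let $V$ be the span of the vectors multiplied so far, and let $\mathcal H=\mathcal H(V)$. The space $\mathcal H$ shrinks over time, and the simulator always knows the projection of $W$ onto $\mathcal H^\perp$.

Before answering a query, the simulator stops with an arbitrary output in either of two cases:
\begin{itemize}
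\item[a)] more than $100mN/n$ queries have been addressed to the sampled components;
\item[b)] $\mathcal H$ is not hidden from the queries so far, including the present one.
\end{itemize}
Both conditions depend only on the queries and the sampled indices. They can therefore also be evaluated on a real run against \eqref{eq:mask}, and such a run is independent of the indices. Conditionally on the real run, a) has probability at most $0.01$ by Markov's inequality. Proposition~\ref{prop:hidden}, applied to each epoch, bounds the probability of b) by $4d^3e^{-m/32}\le0.01$. The bounds on rounds and vectors hold by construction. It remains to produce answers with exactly the real conditional law until the simulator stops.

\subsection{The law of the real answers}
Let $\mathcal Z$ be the space of $n$-tuples in $\Sym$ that sum to zero, with squared norm $\sum_i\|Z_i\|_F^2$. Write $\iota H=(H,\dots,H)$. Then $B=\iota W+sZ$, where $Z=(G_i-\bar G)_i$ is a standard Gaussian on $\mathcal Z$.

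A query asks for the values of $d$ linear functionals of $B$, which we process one at a time. We maintain linear combinations $\phi_1,\phi_2,\dots$ of the functionals processed so far, of the form
\[
\phi_a(\iota H+sZ')=\ip{h_a}H+\ip{e_a}{Z'}\qquad(H\in\Sym,\ Z'\in\mathcal Z),
\]
where the $e_a\in\mathcal Z$ are orthonormal. Given a new functional, subtract a combination of the $\phi_a$ so that its $\mathcal Z$-part becomes orthogonal to all the $e_a$. The values $\phi_a(B)$ are already known, so it suffices to produce the value of the remainder. There are two cases.

In the first case the $\mathcal Z$-part of the remainder is nonzero. We normalize the remainder and append it to the list as $\phi_a$. Its value is $\ip{h_a}W+\ip{e_a}Z$. The vector $e_a$ is determined by the past and is orthogonal to all directions of $Z$ observed before. So, given the past, the value has law
\begin{equation}\label{eq:real}
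\mathcal N(\ip{h_a}W,1).
\end{equation}
In the second case the $\mathcal Z$-part is zero, and the value is $\ip hW$ for a known $h\in\Sym$.

Suppose that the simulator has not stopped, and let $H\in\mathcal H$. Take $D=(D_i)_i$ from \eqref{eq:hidden} and write $D=\iota H+sZ'$, where $Z'=((D_i-H)/s)_i\in\mathcal Z$. Then
\[
\|Z'\|^2=\frac{\sum_i\|D_i\|_F^2-n\|H\|_F^2}{s^2}\le\frac7{8\tau^2}\|H\|_F^2 .
\]
Every functional processed so far vanishes on $D$. In the second case this gives $\ip hH=0$. So $h\in\mathcal H^\perp$, and the simulator knows $\ip hW$. For the listed functionals it gives $\ip{h_a}H=-\ip{e_a}{Z'}$, and Bessel's inequality yields
\begin{equation}\label{eq:bessel}
\sum_a\ip{h_a}H^2\le\frac7{8\tau^2}\|H\|_F^2\qquad(H\in\mathcal H).
\end{equation}

\subsection{Producing the answers from the noisy copy}
We generate the values \eqref{eq:real} by repeatedly splitting one Gaussian observation. Arguments of this type are used for adaptive composition of Gaussian mechanisms \cite{st}. Let $P$ be the projection onto $\mathcal H$, and define on $\mathcal H$ the operator
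\[
\Lambda=\tau^{-2}I-\sum_a(Ph_a)\otimes(Ph_a).
\]
It is positive definite by \eqref{eq:bessel}. The simulator keeps a vector $y\in\mathcal H$ whose conditional law, given the sampled indices and all values produced so far, is
\begin{equation}\label{eq:inv}
\mathcal N(\Lambda PW,\Lambda).
\end{equation}
Initially $\mathcal H=\Sym$ and $y=Y/\tau^2$.

Suppose that $\mathcal H$ shrinks to $\mathcal H'$, with projection $P'$. The simulator now knows $(P-P')W$, and replaces $y$ by $P'\big(y-\Lambda(P-P')W\big)$. This vector has mean $\Lambda'P'W$ and covariance $\Lambda'$, where $\Lambda'=P'\Lambda P'$. So \eqref{eq:inv} is preserved.

Suppose next that a functional $\phi_a$ is to be appended, and put $h=Ph_a$. The bound \eqref{eq:bessel} includes the new functional, so $\Lambda-h\otimes h\succ0$ and $\ip h{\Lambda^{-1}h}<1$. With a fresh $\zeta\sim\mathcal N(0,1)$, set
\[
o=\ip h{\Lambda^{-1}y}+\sqrt{1-\ip h{\Lambda^{-1}h}}\;\zeta,\qquad y'=y-o\,h .
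\]
Then $o\sim\mathcal N(\ip hW,1)$, and the covariance of $y$ with $o$ is $h$. Hence $y'$ is independent of $o$ and has the law \eqref{eq:inv} with $\Lambda-h\otimes h$ in place of $\Lambda$. The simulator keeps $y'$ and returns $o+\ip{h_a}{(I-P)W}$, which has the law \eqref{eq:real}.

By induction, the real and simulated runs have the same law up to the stopping time. Stopping has probability at most $0.02$, which proves the theorem.

\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}
The set $\Omega$ is bounded and has positive Wishart measure by \eqref{eq:wis}. So \eqref{eq:prior} defines a probability law, and i) holds.

For ii), let $d'=\max\{d,\log n\}$. Each $G_i-\bar G$ is $\sqrt{1-1/n}$ times a standard Gaussian. By (F1) with $t=3\sqrt{d'}$, all of them have norm at most $5\sqrt{d'}$, except with probability $2ne^{-9d'/2}\le0.01$. On that event
\[
\|B_i\|\le\nu+81\sqrt{\nu d}+800\sqrt{n\nu d'}\le\beta .
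\]

For iii), replace the algorithm by the simulator of Theorem~\ref{thm:sim}, at a cost of $0.02$ in total variation. Put $Y'=Y-\nu I$. Multiplying \eqref{eq:prior} by the likelihood $\exp(-\|Y'-(W-\nu I)\|_F^2/(2\tau^2))$ shows that the posterior of $W$ has density proportional to $\exp(\ip{Y'}W/\tau^2)\mathbf 1_\Omega(W)$ with respect to $\Wis(d,\nu)$.

Call $Y$ good if $\|Y'\|\le281\sqrt{\nu d}$. This holds whenever $\|G_0\|\le5\sqrt d$, so it has probability at least $0.99$. For good $Y$ define $\Sigma$ by $\Sigma^{-1}=I-2Y'/\tau^2$. Then
\[
\|\Sigma^{-1}-I\|\le0.36\sqrt{d/\nu}\le\tfrac12,\qquad\tfrac23I\preceq\Sigma\preceq2I,\qquad\|\Sigma-I\|\le\sqrt{d/\nu}.
\]
Write $W=XX^\top$. The factor $\exp(\ip{Y'}W/\tau^2)$ turns the standard Gaussian density of $X$ into one proportional to $\exp(-\frac12\operatorname{tr}(X^\top\Sigma^{-1}X))$. So the posterior is the law of $\Sigma^{1/2}W_0\Sigma^{1/2}$, with $W_0\sim\Wis(d,\nu)$, conditioned to lie in $\Omega$. If $W_0$ satisfies \eqref{eq:wis}, then
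\begin{align*}
\|\Sigma^{1/2}W_0\Sigma^{1/2}-\nu I\|&\le2\|W_0-\nu I\|+\nu\|\Sigma-I\|\le81\sqrt{\nu d},\\
\lambda_+(\Sigma^{1/2}W_0\Sigma^{1/2})&\ge\tfrac23\lambda_+(W_0)\ge\mu_0 .
\end{align*}
The conditioning event therefore has probability at least $0.99$.

Set $\Sigma=I$ when $Y$ is not good. Keep the marginal law of $Y$, and replace $W$ by $\Sigma^{1/2}W_0\Sigma^{1/2}$ with $W_0$ independent of $Y$. This changes the joint law by at most $0.02$ in total variation. Given $Y$, a product with the new matrix costs one product with $W_0$. The simulator is thus an algorithm of the required form, with $Y$ as part of its randomness.

\section{Proofs of Lemmas~\ref{lem:linear} and~\ref{lem:kernel}}\label{app:wishart}
In both proofs we fix the random bits of the algorithm and treat $\hat x$ as one more query, made in a final round. We may assume that the vectors of each round are orthonormal and orthogonal to all earlier ones, and we discard empty rounds.

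Let $V$ be the span of the vectors queried so far. With respect to $V\oplus V^\perp$, let $S$ be the Schur complement of the $V$-block of $W_0$. Then $W_0$ is the sum of a matrix determined by the answers and of $0\oplus S$. So a new round reveals exactly the products of $S$ with its vectors. Successive Schur complements compose. By (F3), rotation invariance and induction,
\begin{equation}\label{eq:schur}
S\sim\Wis(d-\dim V,\ \nu-\dim V)\quad\text{given the answers so far,}
\end{equation}
where $\nu$ is the number of degrees of freedom of $W_0$.

\subsection{Proof of Lemma~\ref{lem:linear}}
Let $x_V$ minimize $\mathcal E$ over $V$, and let $\rho=b-W_0x_V$. The vector $\rho$ lies in $V^\perp$ and is determined by the answers. Moreover,
\[
\mathcal E(x_V)=\rho^\top W_0^{-1}\rho=\rho^\top S^{-1}\rho .
\]
By \eqref{eq:schur} and (F3), the conditional law of this quantity is that of $\|\rho\|^2/\chi^2_{r+1}$. Taking $V=\{0\}$ gives the first identity in \eqref{eq:moments}. After the final round $\hat x\in V$, so
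\begin{equation}\label{eq:last}
\E[1/\mathcal E(\hat x)]\le(r+1)\,\E\|\rho\|^{-2}.
\end{equation}

Consider one round, conditionally on the past. Split $V^\perp$ into the span of the new vectors and its complement, which has dimension $p\ge d/2$. Write $\rho=(\rho_1,\rho_2)$ accordingly. By block elimination the new residual is
\[
\rho'=\rho_2-S_{21}S_{11}^{-1}\rho_1=\rho_2-\Gamma S_{11}^{-1/2}\rho_1 .
\]
By (F3) it has the law of $\rho_2-\|\rho_1\|\,g/\chi$, where $g\sim\mathcal N(0,I_p)$ and $\chi^2\sim\chi^2_{p+r+1}$ are independent. In particular, the residual stays nonzero almost surely.

Scale so that $\|\rho\|=1$, and put $a_1=\|\rho_1\|$, $a_2=\|\rho_2\|$ and $\xi=\|g\|/\chi$. Let $t$ be the cosine of the angle between $g$ and $\rho_2$, using any fixed direction if $\rho_2=0$. Then $t$ is symmetric and independent of $\xi$, and
\[
\|\rho'\|^2=w-2a_1a_2\xi t,\qquad w=a_2^2+a_1^2\xi^2\ge2a_1a_2\xi .
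\]
Averaging over the sign of $t$ gives
\[
\E\|\rho'\|^{-2}=\E\frac{w}{w^2-4a_1^2a_2^2\xi^2t^2}\le\E\frac1w\cdot\E\frac1{1-t^2}.
\]
Since $a_1^2+a_2^2=1$, convexity gives $1/w\le a_2^2+a_1^2\xi^{-2}$. Also,
\[
\E\,\xi^{-2}=\frac{p+r+1}{p-2}\ge1,\qquad\E\frac1{1-t^2}=1+\E\frac1{\chi^2_{p-1}}=\frac{p-2}{p-3}.
\]
Using $p-3\ge d/4$ and $r\ge4$, we obtain
\[
\E\|\rho'\|^{-2}\le\frac{p+r+1}{p-3}\le1+\frac{8r}d .
\]
Iterating over at most $k$ rounds and applying \eqref{eq:last} proves the second part of \eqref{eq:moments}.

By the Cauchy--Schwarz inequality, $\E\sqrt{\mathcal E(0)/\mathcal E(\hat x)}\le\big(2(1+8r/d)^k\big)^{1/2}$. Markov's inequality gives the last claim.

\subsection{Proof of Lemma~\ref{lem:kernel}}
Process the vectors one at a time. The equation $W_0u_0=0$ implies that the projection of $u_0$ onto $V^\perp$ lies in $\ker S$. By \eqref{eq:schur}, this kernel is a uniformly random line in $V^\perp$ given the past. The next vector $v\in V^\perp$ therefore satisfies $\E\ip v{u_0}^2\le1/(d-\dim V)\le2/d$. There are at most $q$ such orthonormal vectors, and $\hat x$ lies in their span. Summing gives the claim.

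\section{Proof of Theorem~\ref{thm:quad}}\label{app:quad}

\subsection{Upper bound}
Querying every quadratic component at $0$ and at the $d$ coordinate vectors determines $F$ with $n(d+1)$ queries. We now prove the bound $CnT$ for general components.

For $L$-smooth components with a $\mu$-strongly convex average, Katyusha X reduces the expected suboptimality by a factor $\epsilon$ within the number of queries \eqref{eq:known} \cite{kx}. This number is $O(n(1+\theta^{-1/2})\log(1/\epsilon))$, which is $O(nT)$ for $\theta\le16$. Running it with $\epsilon/3$ and applying Markov's inequality gives \eqref{eq:goal}.

For $\theta\ge16$, scale so that $L=1$, and hence $\theta=\mu\sqrt n$. Run an epoch of the method of \cite{svrg} with $n$ steps, step size $\eta=1/(2\sqrt n)$ and uniform random indices $i_t$:
\[
x_{t+1}=x_t-\eta v_t,\qquad v_t=\nabla f_{i_t}(x_t)-\nabla f_{i_t}(x_0)+\nabla F(x_0).
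\]
Put $z_t=x_t-x^*$. Smoothness and strong convexity give
\[
F(x_{t+1})-F(x^*)\le\ip{\nabla F(x_t)}{z_{t+1}}+\tfrac12\|x_{t+1}-x_t\|^2-\tfrac\mu2\|z_t\|^2 .
\]
We have $2\eta\ip{v_t}{z_{t+1}}=\|z_t\|^2-\|z_{t+1}\|^2-\|x_{t+1}-x_t\|^2$. Given the past, $v_t$ is unbiased, so
\[
\E\ip{\nabla F(x_t)-v_t}{z_{t+1}}=\eta\,\E\|v_t-\nabla F(x_t)\|^2\le\eta\|x_t-x_0\|^2\le2\eta\|z_t\|^2+2\eta\|z_0\|^2 .
\]
Since $\eta\le1$ and $2\eta\le\mu/2$, these relations combine to give
\[
\E[F(x_{t+1})-F(x^*)]\le\frac{\E\|z_t\|^2-\E\|z_{t+1}\|^2}{2\eta}+2\eta\|z_0\|^2 .
\]
The average of $x_1,\dots,x_n$ thus has expected suboptimality at most $2\|z_0\|^2/\sqrt n\le(4/\theta)(F(x_0)-F(x^*))$. An epoch costs $3n$ queries, and $4/\theta\le\theta^{-1/2}$. So $\lceil\log(3/\epsilon)/\log\sqrt\theta\rceil=O(T)$ epochs suffice.

\subsection{The lower bound $n/4$}
Let $f_i(x)=\frac L2\|x\|^2$ for all $i$ except one uniformly random index. For that index add $\pm\ip bx$, with a fixed $b\ne0$ and a uniformly random sign. With fewer than $n/4$ queries, the exceptional component is found with probability at most $1/4$. If it is not found, the output is independent of the sign, and it satisfies \eqref{eq:goal} for at most one of the two signs. The success probability is at most $5/8<2/3$.

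\subsection{The main lower bound}
Let $K=\min\{d/\log d,\,T-1\}$, and let $c_1>0$ be a sufficiently small absolute constant. If $c_1K\le1$, the theorem follows from the bound $n/4$. Assume therefore that $c_1K>1$, which for small $c_1$ implies $d\ge d_0$. We show that $N\le c_1nK$ queries do not suffice.

Use Proposition~\ref{prop:hard} with $\nu=d+r$, and put $\varrho=r/d$. As $d\ge\log n$, there is an absolute constant $C_1\ge1$ such that
\begin{equation}\label{eq:cond}
\frac\beta{\mu_0}=\frac{(1+\varrho)^2+881\sqrt n\,(1+\varrho)^{3/2}}{c_0\varrho^2}\le
\begin{cases}C_1\sqrt n/\varrho^2,&\varrho\le1,\\ C_1\big(1+\sqrt{n/\varrho}\big),&\varrho\ge1.\end{cases}
\end{equation}
Choose
\[
\kappa_0=2C_1,\qquad\varrho_0=4C_1^2\max\{\sqrt\theta,\theta^2\},\qquad r=4+\lceil\varrho_0d\rceil .
\]
Then $\varrho\ge\varrho_0$, and both cases of \eqref{eq:cond} give $\beta/\mu_0\le\kappa$. Moreover, $1+\max\{t,t^4\}\le(1+t)^4$ for $t\ge0$, so Bernoulli's inequality gives
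\begin{equation}\label{eq:rate}
\log(1+8r/d)\le\log(1+8\varrho_0)+\frac{40}d\le128C_1^2\log(1+\sqrt\theta)+\frac{40}d .
\end{equation}

Fix a unit vector $b$ and define
\begin{equation}\label{eq:inst}
f_i(x)=\frac L\beta\Big(\frac12x^\top B_ix-b^\top x\Big).
\end{equation}
A query to $f_i$ is answered by one product with $B_i$. The average is $\mu$-strongly convex, and with probability at least $0.99$ all components are $L$-smooth. A correct algorithm thus achieves \eqref{eq:goal} with probability at least $0.66$.

Now apply Proposition~\ref{prop:hard}~iii) and condition on $\Sigma$. The substitution $x\mapsto\Sigma^{1/2}x$, $b\mapsto\Sigma^{-1/2}b$ preserves relative suboptimality. It yields an algorithm as in Lemma~\ref{lem:linear}, whose success probability is at least $0.62$ on average over $\Sigma$. Including the output, this algorithm uses $k\le3c_1K+1\le4c_1K$ rounds and at most $C_0c_1d+1\le d/2$ vectors. By \eqref{eq:rate} and the definition of $K$, a small enough $c_1$ ensures
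\[
k\log(1+8r/d)\le\tfrac12\log(1/\epsilon)+\log2 .
\]
Lemma~\ref{lem:linear} then bounds the success probability by $2\epsilon^{1/4}\le1/2$, a contradiction.

\section{Proof of Corollary~\ref{cor:free}}\label{app:free}
Part i) is Theorem~\ref{thm:quad} for large $d$. For $\theta\le1$, $\log(1+\sqrt\theta)$ is of order $\sqrt\theta$, and $n/\sqrt\theta=n^{3/4}\sqrt\kappa$.

For part ii), the instance with one exceptional component in Appendix~\ref{app:quad}, taken with $\|b\|=nLR$, gives the bound $n/4$. For the other term, let $\varrho_1^2=C_2\sqrt n\,\delta/(LR^2)$ with a large absolute constant $C_2$. If $\varrho_1>1/4$, that term is $O(n)$ and there is nothing more to prove. Otherwise choose $d$ large and $r\ge4$ with $\varrho=r/d\in[\varrho_1,2\varrho_1]$. Consider an algorithm making $N\le n/(6\varrho)$ queries to the components $\frac12x^\top B_ix-b^\top x$, where $\|b\|=1$.

After Proposition~\ref{prop:hard}~iii), Lemma~\ref{lem:linear} applies with $k\le1/\varrho$, so that $(1+8\varrho)^k\le e^8$. The vector $\Sigma^{-1/2}b$ has squared norm between $1/2$ and $3/2$. Apply Markov's inequality to both parts of \eqref{eq:moments}, and return to the original distribution. We obtain an absolute constant $C_3$ such that, with probability at least $0.9$,
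\[
\max_i\|B_i\|\le\beta,\qquad b^\top W^{-1}b\le\frac{C_3}r,\qquad F(\hat x)-\min F\ge\frac1{C_3r}.
\]
On this event $\|x^*\|^2\le R_0^2:=C_3/(r\mu_0)$. By \eqref{eq:cond}, the error is then at least
\[
\frac{\mu_0R_0^2}{C_3^2}\ge\frac{\varrho^2}{C_1C_3^2\sqrt n}\,\beta R_0^2 .
\]
Rescale the variable and the objective so that $(\beta,R_0)$ becomes $(L,R)$. For $C_2>C_1C_3^2$, with probability at least $0.9$ the instance is admissible and the error exceeds $\delta$. So a correct algorithm needs more than $n/(6\varrho)=\Omega(n^{3/4}\sqrt{LR^2/\delta})$ queries.

\section{Proof of Theorem~\ref{thm:pca}}\label{app:pca}
We first prove that, for a suitable absolute constant $c_2>0$ and all $d\ge d_0$,
\begin{equation}\label{eq:base}
\gamma\le\frac{c_2}{d^2\sqrt{n\log(2n)}}\quad\Longrightarrow\quad Q_{\rm PCA}(n,d,\gamma)\ge\frac{c\,nd}{\log d}.
\end{equation}
Use Proposition~\ref{prop:hard} with $\nu=d-1$, and let $C_i=\frac12(I-B_i/\beta)$. With probability at least $0.99$, all $C_i$ lie between $0$ and $I$. The leading eigenvector $u$ of their average spans $\ker W$, and its eigenvalue is $1/2$. The eigengap is at least $\mu_0/(2\beta)$. Since $\mu_0\ge c_0/d$ and $\beta\le Cd\sqrt{n\log(2n)}$, this is at least $\gamma$ when $c_2$ is small.

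Suppose that a correct algorithm makes $N\le cnd/\log d$ queries. Proposition~\ref{prop:hard}~iii) gives an algorithm for $W_0$ whose output satisfies $\ip{\tilde x}u^2\ge1/2$ with probability at least $0.62$. For small $c$ it uses at most $q-1$ products, where $q\le d/24$. Here $u=\Sigma^{-1/2}u_0/\|\Sigma^{-1/2}u_0\|$. Put $x'=\Sigma^{-1/2}\tilde x/\|\Sigma^{-1/2}\tilde x\|$. The condition number of $\Sigma$ is at most $3$, so $\ip{\tilde x}u^2\le3\ip{x'}{u_0}^2$. Lemma~\ref{lem:kernel} and Markov's inequality bound the success probability by $12q/d\le1/2$. This contradiction proves \eqref{eq:base}.

Next, let $n'\le n$ and $d'\le d$. An instance with $n'$ components in dimension $d'$ embeds in one with $n$ components in dimension $d$. Pad each matrix with zeros, repeat it $\lfloor n/n'\rfloor$ times, and let the remaining components be zero. This multiplies the average by a factor of at least $1/2$. Hence
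\[
Q_{\rm PCA}(n,d,\gamma)\ge Q_{\rm PCA}(n',d',2\gamma).
\]
Let $\ell=\log(1/\gamma)$ and $\gamma'=C_4\gamma\sqrt\ell$, with a large absolute constant $C_4$, and choose
\[
n'=\min\big\{n,\lfloor(d_0^2\gamma')^{-2}\rfloor\big\},\qquad d'=\min\big\{d,\lfloor(\gamma'\sqrt{n'})^{-1/2}\rfloor\big\}.
\]
For small $\gamma_0$ we have $2\le n'\le\gamma^{-2}$, $\log(2n')\le3\ell$ and $d_0\le d'\le1/\gamma$. Also $d'^2\sqrt{n'}\le1/\gamma'$. So \eqref{eq:base} applies to $(n',d',2\gamma)$ and gives the lower bound $c\,n'd'/\ell$.

If $n'<n$, then $n'd'\ge c\gamma^{-2}/\ell$. If $n'=n$, then $n'd'\ge\min\{nd,\ c\,n^{3/4}\gamma^{-1/2}\ell^{-1/4}\}$. The claimed bound follows in both cases.

Finally, when the eigengap is at least $\gamma$, a unit vector whose Rayleigh quotient is within $\gamma/2$ of the largest eigenvalue has squared inner product at least $1/2$ with $u$. This proves the last statement of the theorem.

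\end{document}
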